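# RATES OF CONVERGENCE OF MAXIMUM LIKELIHOOD ESTIMATES AND POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Strasser (1981) showed that, under weak regularity conditions, consistency passes from the maximum likelihood method to posterior distributions. We determine how much of a rate of convergence passes with it, for independent identically distributed observations and the variational distance. Suppose that the log likelihood ratios satisfy a one-sided Lipschitz condition at the true parameter, and that maximum likelihood estimates converge there at the rate $n^{-a}$, $0<a\le 1/2$. Then the posterior contracts at the rate $n^{-a/(1+2a)}$ for every prior with enough Kullback–Leibler mass, and this exponent cannot be improved. In particular, a root-$n$ consistent maximum likelihood estimate can be accompanied by a posterior of radius $n^{-1/4}$. The best exponent is also found under Hölder conditions of order $\kappa$ with $a\kappa<1$. Under Strasser's conditions alone no rate is inherited.

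## 1. Introduction.

Let $x_1,x_2,\dots$ be independent observations from a member $P_\theta$ of a dominated family $\{P_\sigma:\sigma\in\Theta\}$ with densities $h_\sigma$. We write

$$W_n=\sup_{\sigma\in\Theta}\sum_{i=1}^n\log\frac{h_\sigma(x_i)}{h_\theta(x_i)}$$

for the maximal log likelihood ratio.

Building on Wald (1949) and Perlman (1972), Strasser (1981) proved a transfer principle. Under mild conditions on the model and the prior, strong consistency of all approximate maximum likelihood (AML) estimates implies consistency of the posterior. It does not matter how the consistency of the estimates was established. One may ask whether a rate of convergence can be transferred in the same way.

The general theorems on posterior rates do not answer this question. In addition to prior mass near $\theta$, they require tests, entropy bounds or summability conditions on coverings; see Ghosal, Ghosh and van der Vaart (2000), Shen and Wasserman (2001), Zhang (2006), and Walker, Lijoi and Prünster (2007). Ritov, Bickel, Gamst and Kleijn (2014) transfer the root-$n$ rate from an estimator to the posterior. However, they assume the rate uniformly in the parameter and obtain it almost everywhere for the prior, whereas Strasser's principle concerns a given parameter.

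The closest earlier work is that of Walker and Hjort (2001); see also the account in Bariletto, Flores and Walker (2025). They obtain Hellinger consistency from $W_n=o(n)$ by bounding the square root of each likelihood ratio by $e^{W_n/2}$. If $W_n=O_P(n^{1-b})$ and the prior has enough mass near $\theta$, their argument yields the rate $n^{-b/2}$.

We show that for $0<b<1$ the best exponent in variational distance is

$$\beta(b)=\max\Big\{\frac{b}{1+2b},\ \frac b2\Big\}.$$

This exceeds $b/2$ whenever $b<1/2$. The gain comes from an inequality which controls the posterior after $n$ observations by the maximal likelihood ratio of a much smaller sample. The inequality assumes only domination and measurability. The exponent $b/(1+2b)$ is familiar from models with entropy of order $\epsilon^{-1/b}$; compare Birgé and Massart (1993). Here no entropy bound is assumed, and the corresponding assertion for the Hellinger distance is false.

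Under a Hölder condition of order $\kappa$, a maximum likelihood rate $n^{-a}$ gives $b=a\kappa$. For all $a\kappa<1$ we construct compact models with densities between $1/2$ and $2$ in which the resulting exponent is attained. Without a quantitative continuity condition, maximum likelihood can be arbitrarily fast and the posterior arbitrarily slow.

Our posterior rates hold in probability. As in Strasser's theorem, the conclusions concern the posterior distribution at a fixed parameter. No lower bound is claimed for point estimates derived from it.

Several ingredients are borrowed. The change of measure in Lemma 3.1 is of the kind used by Zhang (2006). The subsampling step plays the role of Sudakov's minoration (Ledoux and Talagrand, 1991), and the counting step after it follows the idea of sample compression (Littlestone and Warmuth, 1986). That an average of many wrong densities can imitate the true one is the idea behind the inconsistency example of Barron, Schervish and Wasserman (1999).

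## 2. The results.

The distance on $\Theta$ is $d(\sigma,\tau)=\sup_A|P_\sigma(A)-P_\tau(A)|$, which is half the variational norm. Fix $\theta\in\Theta$ and put $P=P_\theta$ and $d_\sigma=d(\sigma,\theta)$. On $\{h_\theta>0\}$ define $r_\sigma=h_\sigma/h_\theta$, and let

$$\ell_n(\sigma)=\sum_{i=1}^n\log r_\sigma(x_i),\qquad K_\sigma=-\int\log r_\sigma\,dP .$$

Thus $W_n=\sup_\sigma\ell_n(\sigma)\in[0,\infty]$. The notation $Y_n=O_P(c_n)$ means $\lim_{M\to\infty}\limsup_nP^n\{|Y_n|>Mc_n\}=0$.

**Regularity conditions.** The first condition is assumed throughout. The second, in which $0<\kappa\le1$, is assumed only where stated.

(1) The densities are finite and jointly measurable in $(x,\sigma)$, and each $W_n$ is measurable.

(2) There is a $P$-integrable function $L\ge0$ such that $\log r_\sigma\le L\,d_\sigma^{\kappa}$ for all $\sigma$ in a neighbourhood of $\theta$.

Condition (2) is a quantitative form, at the single point $\theta$, of Strasser's semicontinuity and local integrability conditions. Like them it is one-sided, so the densities may vanish.

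Let $\pi$ be a prior probability measure. The posterior distribution is

$$F_n(d\sigma)=Z_n^{-1}e^{\ell_n(\sigma)}\pi(d\sigma),\qquad Z_n=\int e^{\ell_n}\,d\pi .$$

We measure the prior mass near $\theta$ by

$$\rho_n^2=\inf_{\epsilon>0}\Big\{\epsilon+\frac1n\log\frac1{\pi\{\sigma:K_\sigma\le\epsilon\}}\Big\}.$$

We consider only priors with $\rho_n<\infty$, for which the posterior is defined almost surely. The condition that all Kullback–Leibler neighbourhoods have positive mass is equivalent to $\rho_n\to0$.

**DEFINITION 2.1.** Estimates $T_n$ are *AML-estimates with tolerance* $c_n$ if $\ell_n(T_n)\ge W_n-c_n$. The posterior *contracts at the rate* $\delta_n$ if

$$\lim_{M\to\infty}\limsup_{n\to\infty}E\,F_n\{d_\sigma>M\delta_n\}=0 .$$

The AML-estimates of Perlman and Strasser correspond to tolerances $o(n)$. Our positive results rest on the following inequality.

**THEOREM 2.2.** *For all integers $1\le m\le n$ and all $0<\lambda\le1$,*

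$$E\int\min(\lambda,d_\sigma)\,F_n(d\sigma)\le 20\Big\{\sup_{k\ge m}E\min\Big(\lambda,\frac{W_k}{k}\Big)+\frac1m+\sqrt{\frac mn}+\rho_n\Big\}.$$

For $\lambda=1$ the left side is the expected posterior distance from $\theta$. Smaller values of $\lambda$ allow us to dispense with moment assumptions on $W_k$.

**THEOREM 2.3.** *Let $0<b\le1$. The posterior contracts at the rate $n^{-\beta(b)}+\rho_n$ under either of the following assumptions.*

(a) $W_n=O_P(n^{1-b})$.

(b) *Condition* (2) *holds, $b=a\kappa$, and some sequence of AML-estimates with tolerance $O(n^{1-b})$ satisfies $d(T_n,\theta)=O_P(n^{-a})$.*

For the lower bounds, call a model together with a prior *tame* if it has the following properties:

- $(\Theta,d)$ is a countable compact metric space.
- All densities take values in $[1/2,2]$, and $\sigma\mapsto h_\sigma$ is continuous for the supremum norm.
- $\rho_n^2=O(n^{-1}\log n)$, whichever parameter is true.

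A tame model satisfies all six conditions of Strasser. Its value of $\rho_n$ is of no larger order than in a smooth one-dimensional problem.

**THEOREM 2.4.** *Let $a>0$, $0<\kappa\le1$ and $b=a\kappa<1$. There are a tame model, a point $\theta$ and a constant $C$ with the following properties.*

(i) *For every $\tau$ there is a constant $L_\tau$ such that $|\log h_\sigma-\log h_\tau|\le L_\tau d(\sigma,\tau)^\kappa$ for all $\sigma$. If $\kappa=1$ and $a\le1/2$, one constant serves for all $\tau$.*

(ii) *For every $\tau$, every sequence of AML-estimates with tolerance $n^{1-b}/25$ satisfies $d(T_n,\tau)=O(n^{-a})$ almost surely under $P_\tau$.*

(iii) *Under $P_\theta$, for every $s>0$,*

$$\limsup_{n\to\infty}E\,F_n\{d_\sigma\le s\,n^{-\beta(b)}\}\le Cs .$$

Since $\beta(b)<1/2$, the term $\rho_n$ is negligible in these models. Hence the exponent is exact in both parts of Theorem 2.3 when $b<1$. The choice $\kappa=1$, $a=1/2$ gives the rates $n^{-1/2}$ for maximum likelihood and $n^{-1/4}$ for the posterior.

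The next result shows that a condition such as (2) is indispensable.

**THEOREM 2.5.** *Let $(\epsilon_n)$ and $(\delta_n)$ be positive sequences tending to zero. There are a tame model and a point $\theta$ with the following properties.*

(i) *For every $\tau$, every sequence of AML-estimates with tolerance $\sqrt n$ satisfies $d(T_n,\tau)\le\epsilon_n$ for all large $n$, almost surely under $P_\tau$.*

(ii) *Under $P_\theta$, $E\,F_n\{d_\sigma\le\delta_n\}\to0$.*

Finally, the improvement over the exponent $b/2$ depends on the use of the variational distance.

**PROPOSITION 2.6.** *For every $0<b<1$ there are a model, a point $\theta$ and a prior such that $W_n=O_P(n^{1-b})$ and $\rho_n^2=O(n^{-1}\log n)$, while Hellinger balls around $\theta$ of radius $o(n^{-b/2})$ have posterior mass tending to zero in probability.*

## 3. Proofs.

We begin with the upper bounds. Fix $n$ and write $\rho=\rho_n$. Draw $(x_1,\dots,x_n)$ from $P^n$ and then draw $\sigma$ from $F_n$. Expectations refer to this joint law. It is invariant under permutations of the observations, and all $r_\sigma(x_i)$ are positive almost surely.

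Let $Q_\sigma$ be the measure $r_\sigma\,dP$, whose mass is at most one, and put $\eta_\sigma=1-\int\sqrt{r_\sigma}\,dP$. We use the elementary relations

$$\int(r_\sigma-1)^+dP\le\int(1-r_\sigma)^+dP=d_\sigma,\qquad \int(1-\sqrt{r_\sigma})^2dP\le2\eta_\sigma,\qquad \tfrac12d_\sigma^2\le\eta_\sigma\le d_\sigma .$$

**LEMMA 3.1.** *The following assertions hold for measurable functions.*

(a) *If $G(\sigma,x_1,\dots,x_n)$ is bounded below and $\int e^GdQ_\sigma^n\le1$ for every $\sigma$, then $EG\le n\rho^2$.*

(b) *Let $k\le n$. If $g(\sigma,x_1,\dots,x_k)$ is bounded below, $c(\sigma)$ is bounded, and $\int e^gdQ_\sigma^k\le e^{c(\sigma)}$ for every $\sigma$, then $Eg\le Ec+2k\rho^2$.*

(c) *Let $l\le n/2$. If $g(\sigma,x_1,\dots,x_l,x)$ takes values in $[0,1]$, then for each $k>l$,*

$$\Big|Eg(\sigma,x_1,\dots,x_l,x_k)-E\int g(\sigma,x_1,\dots,x_l,x)\,Q_\sigma(dx)\Big|\le\rho .$$

**PROOF.** Restrict the integral defining $Z_n$ to $\{K_\sigma\le\epsilon\}$ and apply Jensen's inequality. This gives $Z_n>0$ almost surely and $-E\log Z_n\le n\rho^2$. Since $EZ_n\le1$, the variable $\log Z_n$ is integrable. Under the assumption of (a),

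$$E(e^GZ_n)=\iint e^G\,dQ_\sigma^n\,d\pi\le1 .$$

Hence $E(G+\log Z_n)\le0$, which proves (a).

For (b), let $G$ be the sum of $g-c$ over $\lfloor n/k\rfloor\ge n/(2k)$ disjoint blocks of observations, and use permutation invariance.

For (c), let $g_k$ be the value of $g$ at $x=x_k$. For real $t$ put

$$G=t\sum_{k>l}\Big(g_k-\int g\,dQ_\sigma\Big)-\frac{(n-l)t^2}{8}.$$

Hoeffding's lemma shows that (a) applies; any missing mass of $Q_\sigma$ can be placed at an extra point where $g=0$. If $\Delta$ is the difference to be estimated, we obtain $t\Delta-t^2/8\le2\rho^2$. Take $t=4\Delta$. □

**PROOF OF THEOREM 2.2.** Put $l=4m$. We may assume $\rho\le1$ and $l\le n/2$, since otherwise the right side exceeds one. Let $\Gamma$ denote the supremum in the theorem. Put $w=\min(1,\lambda/d_\sigma)$, with $w=1$ if $d_\sigma=0$. We have to bound $E(wd_\sigma)$.

*Step 1: the Hellinger bound.* This is the argument of Walker and Hjort in quantitative form. The function $U=n\eta_\sigma-\ell_n(\sigma)/2$ satisfies

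$$\int e^UdQ_\sigma^n=e^{n\eta_\sigma}(1-\eta_\sigma)^n\le1 .$$

Lemma 3.1(a), applied to $U^+-\log2$, gives $EU^+\le n\rho^2+1$. Since $\eta_\sigma\le(W_n+U^+)/n$, we have for every $\lambda>0$

$$E\min(\lambda,\eta_\sigma)\le E\min(\lambda,W_n/n)+\rho^2+1/n. \tag{3}$$

As $w\eta_\sigma\le\min(\lambda,\eta_\sigma)$, it follows that

$$E(w\eta_\sigma)\le\Gamma+\rho^2+1/m. \tag{4}$$

*Step 2: truncated log likelihood ratios.* Let $V_i=w\min(\log r_\sigma(x_i),1)$. Convexity of the exponential function and the inequality $(r/e-1)^+\le(\sqrt r-1)^2$ give

$$\int e^{-V_1}dQ_\sigma\le1-w+w\int\max(1,r_\sigma/e)\,dP\le1+2w\eta_\sigma .$$

By Lemma 3.1(b), $V_1$ is integrable and

$$EV_1\ge-2E(w\eta_\sigma)-2\rho^2. \tag{5}$$

Similarly, the inequality $r(\min(r,e)-1)^+\le e(r-1)^+$ gives

$$\int e^{V_1^+}dQ_\sigma\le1+e\,wd_\sigma\le e^{3\lambda}.$$

Therefore $g=(\sum_{i\le l}V_i^+-3l\lambda)^+$ satisfies $\int e^gdQ_\sigma^l\le2$, and Lemma 3.1(b) yields

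$$Eg\le1+2l\rho^2. \tag{6}$$

*Step 3: choice of a subsample.* We show that the sign of some $V_i$ can be predicted well. If it could not, we could select a subsample which has the law of an ordinary sample but too large a likelihood ratio.

Put $Y_i=1$ if $r_\sigma(x_i)\ge1$, and $Y_i=-1$ otherwise. For $i\le l$, let $\mathscr F_i$ be generated by $x_1,\dots,x_l$ and $Y_1,\dots,Y_{i-1}$. Let $\hat Y_i$ be the more probable value of $Y_i$ given $\mathscr F_i$, with ties resolved in favour of $1$. Denote its conditional probability by $q_i\ge1/2$, and put

$$e_i=E\big(|V_i|\,1\{Y_i\ne\hat Y_i\}\big).$$

Take independent uniform variables $\zeta_1,\dots,\zeta_l$ on $[0,1]$, independent of everything else. Define

$$s_i=\begin{cases}\hat Y_i&\text{if }Y_i=\hat Y_i\text{ and }\zeta_i\le1/(2q_i),\\ -\hat Y_i&\text{otherwise.}\end{cases}$$

Given $\mathscr F_i$ and $\zeta_1,\dots,\zeta_{i-1}$, the sign $s_i$ is uniformly distributed, while $s_1,\dots,s_{i-1}$ are determined. Hence $S=\{i\le l:s_i=1\}$ is a uniformly distributed subset of $\{1,\dots,l\}$, independent of $(x_1,\dots,x_l)$.

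Now condition on $\sigma$ and all the observations. If $Y_i\neq\hat Y_i$, then $s_iV_i=|V_i|$. If $Y_i=\hat Y_i$, the conditional mean of $s_iV_i$ is $(q_i^{-1}-1)|V_i|\ge0$. Thus $E(s_iV_i)\ge e_i$, and

$$E\sum_{i\in S}V_i\ge\frac l2\Big(EV_1+\min_{i\le l}e_i\Big). \tag{7}$$

Let $W_S\ge0$ be the maximal log likelihood ratio of the subsample $(x_i)_{i\in S}$. The sum $\sum_{i\in S}V_i$ is at most $W_S$, and it is also at most $3l\lambda+g$. It is therefore at most $\min(W_S,3l\lambda)+g$.

Given $|S|=k$, the variable $W_S$ has the law of $W_k$. For $m\le k\le l$ we have $E\min(W_k,3l\lambda)\le3l\Gamma$. By Chebyshev's inequality, $|S|<m$ has probability at most $1/m$. Using (6), we find

$$E\sum_{i\in S}V_i\le3l\Gamma+3l/m+1+2l\rho^2 .$$

Together with (5) and (7), this shows that some fixed index $i\le l$ satisfies

$$e_i\le6\Gamma+7/m+6\rho^2+2E(w\eta_\sigma). \tag{8}$$

*Step 4: application of the predictor to the remaining observations.* Write $\hat Y_i$ as a measurable function of $x_1,\dots,x_l,Y_1,\dots,Y_{i-1}$. Let $B$ be the set of points $x$ for which this function equals $-1$ when its argument $x_i$ is replaced by $x$. Let $D$ be the symmetric difference of $B$ and $\{r_\sigma<1\}$.

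Both sets are determined by $\sigma$ and $(x_j)_{j\le l,\,j\ne i}$. Moreover, $Y_i\ne\hat Y_i$ if and only if $x_i\in D$. Exchanging $x_i$ and $x_n$ gives $E(|V_n|1_D(x_n))=e_i$. By Lemma 3.1(c),

$$E\Big(w\int_D r_\sigma\min(|\log r_\sigma|,1)\,dP\Big)\le e_i+\rho .$$

For all $r\ge0$,

$$|1-r|\le r\min(|\log r|,1)+4(1-\sqrt r)^2 .$$

To see this, write $r-1=r(1-1/r)$ if $r\ge1$, and $1-r=r(1-r)+(1-r)^2$ if $r<1$. Consequently

$$E\Big(w\int_D|1-r_\sigma|\,dP\Big)\le e_i+\rho+8E(w\eta_\sigma). \tag{9}$$

Let $\hat P$ be the empirical measure of $x_{l+1},\dots,x_n$. Given $x_1,\dots,x_l$, these observations are independent with law $P$. The set $B$ then belongs to a fixed list of at most $2^{l-1}$ sets, one for each value of $(Y_1,\dots,Y_{i-1})$. Add the empty set to the list. Hoeffding's lemma and the usual bound for the mean of a finite maximum give

$$E\big(P(B)-\hat P(B)\big)^+\le\Big(\frac{l\log2}{2(n-l)}\Big)^{1/2}\le2\sqrt{m/n}.$$

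Lemma 3.1(c) also gives $E(w\hat P(B))\le E(wQ_\sigma(B))+\rho$. Hence

$$E\Big(w\int_B(1-r_\sigma)\,dP\Big)\le2\sqrt{m/n}+\rho. \tag{10}$$

Finally,

$$d_\sigma=\int_B(1-r_\sigma)\,dP+\int_D|1-r_\sigma|\,dP .$$

Adding (9) and (10), and inserting (8) and (4), we obtain

$$E(wd_\sigma)\le16\Gamma+17/m+2\sqrt{m/n}+18\rho .\qquad\square$$

**PROOF OF THEOREM 2.3.** Under (b), with probability tending to one,

$$W_n\le d(T_n,\theta)^\kappa\sum_{i=1}^nL(x_i)+O(n^{1-b}).$$

Thus (b) implies (a). Assume (a), and put $\delta_n=n^{-\beta(b)}+\rho_n$.

If $b\le1/2$, take $m=\lceil n^{1/(1+2b)}\rceil$. Then $1/m\le m^{-b}\le\delta_n$ and $\sqrt{m/n}\le2\delta_n$. Theorem 2.2 with $\lambda=M\delta_n$ and Markov's inequality give

$$EF_n\{d_\sigma>M\delta_n\}\le20\sup_{k\ge m}E\min\Big(1,\frac{W_k}{Mk^{1-b}}\Big)+\frac{80}M .$$

This also holds when $M\delta_n>1$, since the left side then vanishes.

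If $b>1/2$, use $d_\sigma^2\le2\eta_\sigma$ and (3) with $\lambda=M^2\delta_n^2/2$. This gives

$$EF_n\{d_\sigma>M\delta_n\}\le E\min\Big(1,\frac{2W_n}{M^2n^{1-b}}\Big)+\frac4{M^2}.$$

In both cases let first $n$ and then $M$ tend to infinity. □

**The coin model.** The lower bounds start from the following family. Put $p=2^{-10}$ and $t_k=2^{-k}$ for $k\ge1$. Let $(H_k)$ be a positive increasing sequence with $\sum_ke^{-H_k}<\infty$. Take disjoint sets $I_k$ with $|I_k|=\lceil e^{H_k}\rceil$, and let $I$ be their union.

One observation is a sequence $x=(x^j)_{j\in I}$ of zeros and ones. Under $P$, which also serves as the dominating measure, its coordinates are independent with success probability $p$. The parameters are $\theta$ and the elements of $I$, with densities

$$h_\theta=1,\qquad h_j(x)=1+t_k(x^j-p),\quad j\in I_k .$$

Let $\pi_0$ spread the mass $t_k$ uniformly over $I_k$.

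For $j\in I_k$ we have $|\log h_j|\le t_k$ and $d_j=p(1-p)t_k$. If $j'\ne j$ belongs to $I_{k'}$ with $k'\ge k$, the event $\{x^j=1\}$ shows that $d(j,j')\ge p(1-p)t_k$. Hence, for all parameters $\sigma,\tau$ and all $s>0$,

$$|\log h_\sigma-\log h_\tau|\le\frac{2\,d(\sigma,\tau)}{p(1-p)},\qquad \pi_0\{d_\sigma\le s\}\le\frac{2s}{p(1-p)}. \tag{11}$$

**LEMMA 3.2.** (a) *Put $z_k=2H_k+2\log n$. Almost surely under $P$, for all large $n$, all $k$ and all $j\in I_k$,*

$$\ell_n(j)\le\min\big\{z_k,\ t_k(\sqrt{2npz_k}+z_k),\ nt_k\big\}.$$

(b) *Consider any model containing the coin model, with a prior $\pi\ge\pi_0/2$ such that $\pi\{d_\sigma\le s\}\le C_0s$ for all $s>0$. Then $\rho_n^2=O(n^{-1}\log n)$. Whenever $H_k\ge nt_k^2$,*

$$EF_n\{d_\sigma\le s\}\le4C_0s/t_k+4e^{-H_k/2}. \tag{12}$$

**PROOF.** Let $\nu_j=\sum_{i\le n}x_i^j$. Then $\ell_n(j)\le t_k(\nu_j-np)\le nt_k$. By the inequalities of Markov and Bernstein, each of the events

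$$\{\ell_n(j)>z_k\},\qquad\{\nu_j-np>\sqrt{2npz_k}+z_k\}$$

has probability at most $e^{-z_k}$. Since $\sum_n\sum_k|I_k|e^{-z_k}<\infty$, the Borel–Cantelli lemma proves (a).

For $j\in I_k$ we have $K_j\le t_k^2$, because $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. Thus $\rho_n^2\le t_k^2+n^{-1}\log(2/t_k)$. Choosing $t_k$ of order $n^{-1/2}$ gives the first assertion of (b).

The variables $e^{\ell_n(j)}$, $j\in I_k$, are independent. They have mean one and second moment at most $(1+pt_k^2)^n$. If $H_k\ge nt_k^2$, their average has variance at most $e^{-H_k/2}$. Outside an event of probability at most $4e^{-H_k/2}$, this average is at least $1/2$, and then $Z_n\ge t_k/4$. The numerator of $F_n\{d_\sigma\le s\}$ has expectation at most $C_0s$. This proves (12). □

**An enlargement of the coin model.** We next add parameters which attract the maximum likelihood estimate but leave (12) valid. Let $u_k$ and $v_k$, $k\ge k_0$, satisfy

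$$0<4v_k\le u_k\le\tfrac12,\qquad u_k\to0,\qquad u_{k+1}\ge qu_k\quad\text{for a fixed }q>\tfrac12 .$$

Adjoin to each observation a uniform variable $y\in[0,1)$ and a fair sign $\xi$. Under $P$ they are independent of each other and of $x$. The old densities do not depend on them.

Choose integers $M_k\ge2^{2^k}$ such that $2^k/M_k$ is strictly decreasing and at most $v_k$. Divide $[0,1)$ into $M_k$ equal cells. For every union $A$ of $2^k$ cells, add a parameter $(k,A)$, said to be of level $k$, with density

$$h_{k,A}=(1+v_k\xi)\big(1+u_k(1_A(y)-2^k/M_k)\big).$$

These densities lie in $[1/2,2]$ and satisfy

$$|\log h_{k,A}|\le2u_k,\qquad v_k/2\le d_{(k,A)}\le v_k. \tag{13}$$

The lower bound for the distance comes from the event $\{\xi=1\}$. The upper bound follows by adding the distances of the two factors.

Let $\pi_1$ be the probability measure which spreads mass proportional to $2^{-k}v_k$ uniformly over the new parameters of level $k$. By (11) and (13), the prior $\pi=(\pi_0+\pi_1)/2$ satisfies the assumptions of Lemma 3.2(b).

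Both the coin model with $\pi_0$ and the enlarged model with $\pi$ are tame. Indeed, in each of them the densities other than $h_\theta$ form a sequence converging uniformly to $h_\theta$. Every $\tau\ne\theta$ is isolated and has positive prior mass, so that $\rho_n^2=O(1/n)$ there.

The assertions about AML-estimates at $\tau\ne\theta$ are immediate as well. The log densities form a compact set for the supremum norm, so the strong law of large numbers holds uniformly over them. The Kullback–Leibler divergence from $\tau$ to the other parameters is bounded away from zero. Hence, under $P_\tau$, estimates with tolerance $o(n)$ almost surely equal $\tau$ for all large $n$. From now on we need only consider $P_\theta$.

**LEMMA 3.3.** *Put $k^*=\lceil\log_2n\rceil$ and $R_n=nu_{k^*}$. Suppose that $\sup_{j\in I}\ell_n(j)\le R_n/4$ for all large $n$, almost surely. Then there is a constant $k_1$ such that, almost surely for all large $n$, every AML-estimate with tolerance $R_n/5$ in the enlarged model is a new parameter of level greater than $k^*-k_1$.*

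**PROOF.** Some set $A$ of level $k^*$ contains $y_1,\dots,y_n$. Therefore, for large $n$,

$$W_n\ge n\log\big[(1-v_{k^*})(1+u_{k^*}(1-v_{k^*}))\big]\ge R_n/2 .$$

It suffices to show that the new parameters of level $k\le k^*-k_1$ eventually have $\ell_n\le R_n/4$.

The condition $u_{k+1}\ge qu_k$ implies that $R_n$ grows at least like a positive power of $n$. It also implies $2^ku_k\le2(2q)^{k-k^*}R_n$ for $k\le k^*$. Choose $k_1\ge1$ with $2(2q)^{-k_1}\le1/8$.

Consider first the levels with $M_k\ge n^4$. By the Borel–Cantelli lemma, almost surely for large $n$, the points $y_1,\dots,y_n$ are more than $n^{-4}$ apart, and $(\sum_{i\le n}\xi_i)^2\le4n\log n$. Bounding the binomial Kullback–Leibler divergence by the chi-square divergence gives

$$\sup_{|v|<1}\sum_{i\le n}\log(1+v\xi_i)\le\frac1n\Big(\sum_{i\le n}\xi_i\Big)^2\le4\log n .$$

Each cell contains at most one of the $y_i$. Hence, for $k\le k^*-k_1$ and large $n$,

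$$\ell_n(k,A)\le2^ku_k+4\log n\le R_n/4 .$$

If $M_k<n^4$, then $2^k\le4\log_2n$. These levels together contain $\exp(O(\log^2n))$ parameters. Every likelihood ratio has mean one. Markov's inequality and the Borel–Cantelli lemma therefore show that the maximum of $\ell_n$ over these parameters is almost surely $O(\log^2n)=o(R_n)$. □

**PROOF OF THEOREM 2.4.** Put $\gamma=b$ if $b\le1/2$, and $\gamma=b/(2-2b)$ otherwise. In both cases $\beta=\beta(b)=\gamma/(1+2\gamma)$. In the coin model take $H_k=2^{k/\gamma}$, so that $t_k=H_k^{-\gamma}$.

Let $k$ be the first index with $t_k\le n^{-\beta}$. Then

$$t_k\ge n^{-\beta}/2,\qquad H_k\ge n^{1-2\beta}\ge nt_k^2 .$$

Thus (12) proves (iii), both for the coin model and for its enlargements.

We turn to the likelihood. The following bounds hold almost surely for all large $n$. By Lemma 3.2(a), for $j\in I_k$ with $\log n\le H_k\le n$,

$$\ell_n(j)\le\sqrt n\,H_k^{1/2-\gamma}\big(\sqrt{8p}+4\sqrt{H_k/n}\big). \tag{14}$$

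For $H_k<\log n$ we have $\ell_n(j)\le4\log n$. For $H_k>n$ we have $\ell_n(j)\le n^{1-\gamma}\le n^{1-b}$. It follows that

$$\sup_{j\in I}\ell_n(j)\le5n^{1-b}. \tag{15}$$

This is immediate from (14) if $b\le1/2$. If $b>1/2$, use the bound $z_k$ for $H_k\le n^{1-b}$. For $n^{1-b}<H_k\le n$, use (14) and the identity $(1-b)(1/2-\gamma)=1/2-b$.

*The case $\kappa=1$, $a\le1/2$.* Here $\gamma=b=a$, and we use the coin model itself. Assertion (i), with a single constant, is (11).

Let $k$ be the first index with $H_k\ge7n$. For large $n$ we have $t_k\ge n^{-a}/(2\sqrt7)$. The probability that no coordinate in $I_k$ equals one in all $n$ observations is at most $\exp(-(e^7p)^n)$. This is summable, because $e^7>2^{10}$. Hence eventually

$$W_n\ge n\log(1+(1-p)t_k)\ge0.18\,n^{1-a}.$$

On the other hand, $\sqrt{8p}+0.04<0.13$. By (14) and the bound $4\log n$, all parameters in sets $I_k$ with $H_k\le10^{-4}n$ eventually satisfy $\ell_n\le0.13\,n^{1-a}$. An estimate with tolerance $n^{1-a}/25$ must therefore lie in a set $I_k$ with $H_k>10^{-4}n$. Its distance from $\theta$ is at most $t_k\le100\,n^{-a}$. This proves (ii).

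*The remaining cases.* Use the enlarged model with

$$u_k=40\cdot2^{-bk},\qquad v_k=2^{-ak},\qquad q=2^{-b},$$

and with $k_0$ so large that $u_{k_0}\le1/2$. By (13),

$$|\log h_{k,A}|\le80\,v_k^\kappa\le160\,d_{(k,A)}^\kappa .$$

Together with (11), this gives (i) at $\theta$. At the other parameters, (i) holds because they are isolated and the log densities are bounded.

We have $R_n\ge20n^{1-b}$, so (15) allows us to apply Lemma 3.3. Every estimate in (ii) is eventually a new parameter of level $k>\log_2n-k_1$. Its distance from $\theta$ is then at most $v_k\le2^{ak_1}n^{-a}$. □

**PROOF OF THEOREM 2.5.** Replacing $\epsilon_n$ by $\min_{i\le n}\epsilon_i$, we may assume that $(\epsilon_n)$ is nonincreasing. Choose integers $k(n)\uparrow\infty$ so slowly that $\delta_n/t_{k(n)}\to0$. Then choose an increasing sequence $H_k\ge k$ with $H_{k(n)}\ge n$ for every $n$. By (12), assertion (ii) holds in every enlargement of this coin model.

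By Lemma 3.2(a), almost surely for large $n$,

$$\frac1n\sup_{j\in I}\ell_n(j)\le\omega_n:=\sup_k\min(z_k/n,\,t_k).$$

The numbers $\omega_n$ are nonrandom and tend to zero. Put $u_0=1$ and

$$u_k=\max\Big\{\tfrac34u_{k-1},\ 4\max_{2^{k-1}<n\le2^k}\omega_n\Big\},\qquad v_k=\min(u_k/4,\ \epsilon_{4^k}).$$

Then $u_k\to0$. For sufficiently large $k_0$ these sequences define an enlargement, with $q=3/4$, to which Lemma 3.3 applies.

Since $u_k\ge(3/4)^k$, we have $R_n/\sqrt n\to\infty$. Thus every estimate with tolerance $\sqrt n$ is eventually a new parameter of level $k>\log_2n-k_1$. For large $n$ this implies $4^k\ge n$, and therefore $d(T_n,\theta)\le v_k\le\epsilon_n$. □

**PROOF OF PROPOSITION 2.6.** Modify the coin model so that the coordinates in $I_k$ have success probability $t_k$ under $P$. Use the prior $\pi_0$, and take

$$H_k=t_k^{-(1-b)/b},\qquad h_j=1-(x^j-t_k)/2,\quad j\in I_k .$$

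Then

$$\log h_j\le t_k,\qquad K_j\le t_k,\qquad\int h_j^2\,dP\le1+t_k/4,\qquad\int(1-\sqrt{h_j})^2dP\ge\big(1-\sqrt{3/4}\big)^2t_k .$$

Choosing $t_k$ of order $1/n$ gives $\rho_n^2=O(n^{-1}\log n)$. The bound $\ell_n(j)\le\min(z_k,nt_k)$ holds as in Lemma 3.2(a). Using its first term for $t_k>n^{-b}$ and its second term otherwise, we get $W_n=O(n^{1-b})$ almost surely.

For the first $k$ with $t_k\le n^{-b}$ we have $H_k\ge n^{1-b}\ge nt_k$. The variance calculation in Lemma 3.2(b) shows that $Z_n\ge t_k/2\ge n^{-b}/4$ with probability tending to one. A Hellinger ball around $\theta$ of radius $o(n^{-b/2})$ has prior mass $o(n^{-b})$. This is also the expectation of the numerator of its posterior probability, and the assertion follows. □
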